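\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\YY}{\mathbb Y}
\newcommand{\T}{{\sf T}}
\newcommand{\bc}{\mathbf c}
\newcommand{\br}{\mathbf r}
\newcommand{\bR}{\mathbf R}
\newcommand{\bH}{\mathbf H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
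\newtheorem{Remark}{Remark}

\title{Fluctuations and Their Universality in Classification of\\ High-dimensional Non-Gaussian Linear Factor Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When samples and features are comparably numerous, the performance of empirical risk minimization concentrates around a value given by a system of self-consistent equations. Mai and Liao derived this system for linear factor mixtures, on which Gaussian universality fails. Their theorem has an error $o(1)$ and does not describe how the performance varies between training sets.

We obtain the next order. For smooth convex losses and non-Gaussian, possibly discrete, factors with four moments, we prove a joint central limit theorem for the projections of the classifier, smooth averages of its training scores, and its generalization error. The centering is the solution of the self-consistent system, and the variance is explicit. The result rests on a universality theorem for the whole classifier at the scale of its fluctuations: factors on which the classifier puts little weight can be replaced by Gaussian ones as soon as three moments match.
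\end{abstract}

\section{Introduction}

High-dimensional analyses of learning methods replace the trained predictor by a simpler random object, whose parameters solve a few deterministic equations \cite{ElK,TAH}. For ridge-regularized empirical risk minimization (ERM) on a linear factor mixture model (LFMM), Mai and Liao \cite[Theorem~1]{ML} showed that the scores of the classifier $\hat\beta$ are asymptotically described by an explicit Gaussian vector $\tilde\beta$. Their equations involve the full distribution of the informative factors, and only two moments of the noise factors.

For the classification error, this is a law of large numbers. It has since been extended to broader data models and penalties \cite{YLTL,ZLTL}, at the same order of precision. Three questions remain. What is the distribution of the error around its prediction? Is the prediction accurate at the scale of these fluctuations? Do the noise factors still behave as Gaussian variables at that scale? We answer them for smooth losses.

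\paragraph{Our Contributions.}
\begin{enumerate}
\item Theorem~\ref{th:main} sharpens \cite[Theorem~1]{ML} to a joint central limit theorem (CLT) at scale $n^{-1/2}$, with deterministic centering and explicit variance. Corollary~\ref{cor:err} gives the CLT for the generalization error. No factor is assumed Gaussian. We also allow a dense class mean and non-orthogonal signal and noise directions, under a condition on the deterministic solution.
\item Theorem~\ref{th:univ} shows that the joint law of $\sqrt n\hat\beta$ and of all $n$ training scores is universal in the weak factors, for a class of test functions that resolves these fluctuations.
\item Corollary~\ref{cor:square} shows that the universality of the least-squares classifier found in \cite{ML} breaks down at second order, through the kurtosis of the informative factor.
\end{enumerate}
The sharper conclusion has a cost. We need a smoother loss than \cite{ML}, and uniformly integrable fourth powers instead of bounded fourth moments. The logistic and square losses are covered. The square hinge loss is covered only when the weak factors are Gaussian.

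Section~\ref{sec:back} reviews earlier work and Section~\ref{sec:setup} describes the model. The CLT is stated in Section~\ref{sec:res}, and universality is discussed in Section~\ref{sec:univ}. All proofs are in the appendix.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\Phi$ for the standard normal distribution function. Derivatives of $\ell$ are in its first argument. All parameters except $\ell$, $\lambda$ and $q$ may depend on $n$. Constants $C$ do not.

\section{Background on Universality and Fluctuations in High Dimensions}\label{sec:back}

\paragraph{Limits on non-Gaussian data.}
Universality of limiting errors is known for designs with independent entries \cite{ElK,HS}, and under a one-directional CLT assumption \cite{MS,Dandi}. Beyond universality, Yaakoubi et al.\ \cite{YLTL} derived the analogue of \cite{ML} for concentrated designs, through a heuristic extension of the convex Gaussian min-max theorem. Zhang et al.\ \cite{ZLTL} proved such a description under a Poincar\'e inequality, allowing non-smooth penalties. These two works treat designs and penalties that we do not, and they identify the errors up to $o(1)$.

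\paragraph{Fluctuations.}
Asymptotic normality of coordinates of $M$-estimators is known for Gaussian designs, see for instance \cite{BSZ}. A CLT for the risk of least squares follows from its closed form \cite{LXW}, and the variance of cross-validation is studied in \cite{CV}. The closest result to ours is that of Louart \cite{Louart}. It is a quantitative CLT for a linear form of the minimizer, standardized by its own mean and variance, under a Poincar\'e inequality and for smooth, uniformly convex losses. For the LFMM we identify the centering and the variance, and we treat nonlinear statistics such as the classification error. We need neither a Poincar\'e inequality nor uniform convexity, but we give no rate.

\paragraph{Methods.}
Our comparison argument is a Lindeberg replacement \cite{Chat}, with the Bernoulli interpolation of \cite{KY}. Carrying delocalization from one model to the other through a smooth cutoff is in the spirit of \cite{TV}. We analyze the Gaussian end of the comparison by the Kac--Rice method, which was applied to ERM at exponential precision in \cite{MBB,AMS}. The expected determinant is computed by an expansion in minors of the kind used in \cite{GoGu}. A related Gaussian comparison, for zeros of Gaussian processes and training dynamics, appears in \cite{Panahi}.

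\section{Problem Setup}\label{sec:setup}

Given i.i.d.\ samples $(x_i,y_i)\in\RR^p\times\{\pm1\}$ and $\lambda>0$, let
\[
\hat\beta=\argmin_{\beta\in\RR^p}\ \frac1n\sum_{i=1}^n\ell(x_i^\T\beta,y_i)+\frac\lambda2\|\beta\|^2 .
\]

\begin{Assumption}[Loss function]\label{as:loss}
The function $\ell(\cdot,y)\colon\RR\to\RR_+$ is convex and $C^6$, its derivatives of orders $2$ to $6$ are bounded, and $\ell'(0,y)\ne0$.
\end{Assumption}

\begin{Definition}[LFMM]
The feature vector is $x=\sum_{k=1}^p(ys_k+e_k)v_k=V(ys+e)$. Here $s\in\RR^p$ and $V=[v_1,\dots,v_p]$ are deterministic, the variables $y,e_1,\dots,e_p$ are independent, and each $e_k$ has mean $0$ and variance $1$. We call the first $q$ factors \emph{strong} and the others \emph{weak}.
\end{Definition}

\begin{Assumption}[Distribution of the factors]\label{as:law}
The variables $e_k^4$ are uniformly integrable over $k$ and $n$, and $\E e_k^3=0$ for $k>q$.
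\end{Assumption}

\begin{Assumption}[High-dimensional regime]\label{as:dim}
The number $q$ is fixed, $p/n$ has a limit in $(0,\infty)$, and $\|s\|,\|V\|,\|V^{-1}\|=O(1)$.
\end{Assumption}

The model of \cite{ML} has in addition symmetric $e_k$, signals $s_k=\Theta(1)$ for $k\le q$ and $s_k=0$ for $k>q$, and $v_j\perp v_k$ for $j\le q<k$. We call it the \emph{orthogonal model}. Uniform integrability holds, for example, if the $e_k$ follow finitely many fixed laws with finite fourth moments.

Put $\zeta=(y,e_1,\dots,e_q)^\T$ and $P=\diag(0_q,I_{p-q})$. Let $L\in\RR^{p\times(q+1)}$ consist of $s$ followed by the first $q$ columns of $I_p$. Then $x=V(L\zeta+Pe)$. The score of $\hat\beta$ on a fresh sample is therefore $\hat m^\T\zeta$ plus an independent centered term of variance $\hat\sigma^2$, where
\[
\hat m=L^\T V^\T\hat\beta,\qquad \hat\sigma=\|PV^\T\hat\beta\| .
\]

\section{High-Dimensional Asymptotic Fluctuations under LFMM}\label{sec:res}

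\paragraph{Self-consistent system of equations.}
Let $A=\lambda(V^\T V)^{-1}$. For $\theta\ge0$, set
\[
G=(A+\theta P)^{-1},\qquad \kappa=\tfrac1n\tr(A+\theta I)^{-1},\qquad \tau=\tfrac1n\tr(A+\theta I)^{-2}.
\]
Let $h_\kappa(r,y)=(\prox_\kappa(r,y)-r)/\kappa$, where $\prox_\kappa(r,y)$ minimizes $a\mapsto\ell(a,y)+(a-r)^2/(2\kappa)$. For $\psi\in\RR^p$, $\sigma>0$ and $g\sim\mathcal N(0,1)$ independent of $\zeta$, put
\[
m=L^\T\psi,\quad r=m^\T\zeta+\sigma g,\quad c=h_\kappa(r,y),\quad H=-\partial_rh_\kappa(r,y),\quad R=r+\kappa c .
\]
The system is
\begin{equation}\label{eq:sys}
\theta=\E H,\quad \eta=\E[c\zeta],\quad\gamma=\sqrt{\E c^2},\quad \psi=GL\eta,\quad\sigma^2=\|P\psi\|^2+\gamma^2\tau ,
\end{equation}
and we write $\beta_*=V^{-\T}\psi$. With $\omega_k=\E[ce_k]+\theta\psi_k$, one has
\[
\beta_*=(\lambda I+\theta VV^\T)^{-1}\Big(\E[yc]\,Vs+\sum_{k\le q}\omega_kv_k\Big).
\]
In the orthogonal model $P\psi=0$, so \eqref{eq:sys} is exactly the system of \cite{ML} and $\beta_*=\E\tilde\beta$.

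In general we ask that the solution be spread out over the weak factors:
\begin{equation}\label{eq:deloc}
\textstyle\sum_{k>q}\psi_k^6=O(n^{-2}).
\end{equation}
This is automatic in the orthogonal model. It also holds if $V^\T V$ is diagonal and $\max_{k>q}|s_k|=O(n^{-1/2})$.

\paragraph{Linearized system.}
Take $u\sim\mathcal N(0,P)$ independent of $(\zeta,g)$, and set $\tilde w=\sqrt n\psi+\gamma Gu$ and $\tilde b=P\tilde w$. Write $\langle a,a'\rangle=n^{-1}\E[a^\T Ga']$. To a vector $t=(t_\theta,t_\gamma,t_\eta;t_\kappa,t_\sigma,t_m)\in\RR^{2q+6}$, with $t_\eta,t_m\in\RR^{q+1}$, associate
\[
\Delta'=t_\theta\tilde b/\sigma+t_\gamma u+\sqrt nLt_\eta,\qquad
\Delta=t_\kappa c/\gamma+t_\sigma g+t_m^\T\zeta,\qquad
\cD\Delta=(g\Delta-\partial_g\Delta)/\sigma .
\]
Define a deterministic matrix $J$, a random vector $N$ and a deterministic vector $n_0$ by
\begin{equation}\label{eq:J}
Jt=\begin{pmatrix}
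\langle\tilde b,\Delta'\rangle/\sigma-t_\sigma\\
\langle u,\Delta'\rangle-\kappa t_\gamma-t_\kappa\\
\langle\sqrt nL,\Delta'\rangle-t_m\\
\E[Hc\Delta]/\gamma+t_\gamma\\
\E[Hg\Delta]-\theta t_\sigma+t_\theta\\
\E[H\zeta\Delta]+t_\eta
\end{pmatrix},\quad
N=\begin{pmatrix}
-\|\tilde b\|^2/(2\sigma\sqrt n)\\ -u^\T\tilde b/\sqrt n\\ -L^\T\tilde w\\ c^2/(2\gamma)\\ cg\\ c\zeta
\end{pmatrix},\quad
n_0=\begin{pmatrix}0\\ \sigma\\0\\0\\-\gamma\\0\end{pmatrix}.
\end{equation}
We refer to the six blocks as rows 1 to 6. Put $\chi=1-\tau\E H^2$.

\begin{Lemma}[Solvability]\label{lem:sys}
Under Assumptions~\ref{as:loss}--\ref{as:dim}, the system \eqref{eq:sys} has a solution. Every solution satisfies $\|\psi\|,\theta=O(1)$ and $\sigma,\gamma,\kappa,\tau,\kappa-\theta\tau,\chi=\Theta(1)$. For large $n$, the matrix $J$ is invertible and $\|J^{-1}\|=O(1)$.
\end{Lemma}

\begin{Theorem}[Joint fluctuations of the classifier and its scores]\label{th:main}
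Let Assumptions~\ref{as:loss}--\ref{as:dim} hold, and take a solution of \eqref{eq:sys} satisfying \eqref{eq:deloc}. Let $\nu\in\RR^p$ and $\alpha\in\RR$ be deterministic with $\|\nu\|,|\alpha|=O(1)$. Let $\varphi(\cdot,y)$ be fixed $C^5$ functions with bounded derivatives of orders $1$ to $5$. Set
\[
T_n=\sqrt n\,\nu^\T(\hat\beta-\beta_*)+\alpha\sqrt n(\hat\sigma-\sigma)
+\frac1{\sqrt n}\sum_{i=1}^n\big(\varphi(\hat\beta^\T x_i,y_i)-\E\varphi(R,y)\big).
\]
Define the deterministic linear form $\cL(t)=\langle\sqrt nV^{-1}\nu,\Delta'\rangle+\alpha t_\sigma+\E[\varphi(R,y)\cD\Delta]$ and
\begin{equation}\label{eq:var}
\mathcal V_n=\var\big[\nu^\T V^{-\T}\tilde w+\varphi(R,y)+\cL(J^{-1}N)\big]-\cL(J^{-1}n_0)^2 .
\end{equation}
Then $\mathcal V_n=O(1)$, $\liminf\mathcal V_n\ge0$, and for every bounded Lipschitz $f\colon\RR\to\RR$,
\[
\E f(T_n)-\E f\big(\sqrt{\max(\mathcal V_n,0)}\;g\big)\to0 .
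\]
\end{Theorem}

Since $T_n$ is linear in $(\nu,\alpha,\varphi)$, any finite family of such statistics is asymptotically jointly Gaussian. The classification error can be added to the family.

\begin{Corollary}[Fluctuations of the generalization error]\label{cor:err}
Under the same conditions, let $\mathrm{Err}=\Pr(y'\hat\beta^\T x'\le0\mid\hat\beta)$ for a fresh sample $(x',y')$, and let $\mathcal E(m,\sigma)=\E\,\Phi(-y\,m^\T\zeta/\sigma)$. Then
\[
\sqrt n\big(\mathrm{Err}-\mathcal E(m,\sigma)\big)=T_n+o_P(1)
\quad\text{for}\quad \nu=VL\nabla_m\mathcal E,\quad \alpha=\partial_\sigma\mathcal E,\quad\varphi=0 .
\]
In particular it is asymptotically centered Gaussian with variance \eqref{eq:var}.
\end{Corollary}

\begin{Remark}[Relation to the first-order theorem]
Consider the orthogonal model and a deterministic test point $x$ with $\|x\|=O(\sqrt n)$ and bounded informative coordinates. For $\nu=x/\sqrt n$, $\alpha=0$ and $\varphi=0$, the form $\cL$ tends to zero. Theorem~\ref{th:main} then says that $\hat\beta^\T x$ has asymptotically the law of $\tilde\beta^\T x$, as in \cite{ML}. The limiting law $R$ of a training score follows by exchangeability. The terms involving $J$ are invisible at that order.
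\end{Remark}

\section{Conditions and Implications of Universality at Second Order}\label{sec:univ}

Let $\mathcal F$ be the class of $C^5$ functions $f\colon\RR^{p+n}\to\RR$ with $\|D^jf\|_F\le1$ everywhere, for $0\le j\le5$. These functions may also depend measurably on $\zeta_1,\dots,\zeta_n$. A superscript $\mathsf g$ denotes the model in which the weak noises $e_{q+1},\dots,e_p$ are replaced by standard Gaussian variables, with the strong factors unchanged.

\begin{Theorem}[Universality in the weak factors]\label{th:univ}
Under Assumptions~\ref{as:loss}--\ref{as:dim} and \eqref{eq:deloc},
\[
\sup_{f\in\mathcal F}\Big|\E f\big(\sqrt n\hat\beta,(x_i^\T\hat\beta)_{i\le n}\big)-\E f\big(\sqrt n\hat\beta^{\mathsf g},(x_i^{\mathsf g\T}\hat\beta^{\mathsf g})_{i\le n}\big)\Big|\to0 .
\]
\end{Theorem}

The class $\mathcal F$ is translation invariant and detects displacements of $\hat\beta$ of norm $n^{-1/2}$. First-order universality concerns displacements of norm of order one.

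The strong factors behave differently. Under the square loss, \eqref{eq:sys} involves only two moments of each factor, and this is the universality of the classifier in \cite[Corollary~3]{ML}. It does not extend to the fluctuations.

\begin{Corollary}[Second-order breakdown for the square loss]\label{cor:square}
Consider the orthogonal model with $q=1$ and $\ell(a,y)=(a-y)^2/2$, under Assumptions~\ref{as:law} and~\ref{as:dim}. The asymptotic covariance of $\sqrt n(v_1^\T\hat\beta,\hat\sigma)$ equals its value for the Gaussian mixture with the same class means and covariance, plus $(\E e_1^4-3)\,a_na_n^\T$. Here $a_n\in\RR^2$ and $\liminf\|a_n\|>0$.
\end{Corollary}

\section{Concluding Remarks}

For smooth losses, the self-consistent equations predict the error on linear factor mixtures up to a centered Gaussian fluctuation of order $n^{-1/2}$. Its variance depends on the laws of the strong factors and not on those of the weak ones. Two cases with non-Gaussian weak factors are left open. The first is that of non-smooth losses and of the $0$--$1$ training error. The second is that of skewed weak factors, for which our estimates do not exclude a shift of the same order as the fluctuations.

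\appendix
\section{Proofs}

\paragraph{Notations.}
Let $d=p-q$ and identify the range of $P$ with $\RR^d$. Let $Z$ have rows $\zeta_i^\T$. Let $W\in\RR^{n\times p}$ have entries $e_{ik}/\sqrt n$ for $k>q$ and $0$ for $k\le q$, and set $X=ZL^\T/\sqrt n+W$. Then $\hat w=\sqrt nV^\T\hat\beta$ minimizes $\sum_i\ell((Xw)_i,y_i)+w^\T Aw/2$. It is the unique solution of
\begin{equation}\label{eq:kkt}
Aw=X^\T\bc,\qquad \bR=Xw,\qquad c_i=-\ell'(R_i,y_i).
\end{equation}
Comparison with $w=0$ gives $\|\hat w\|\le C\sqrt n$ for every $X$. Since $I-P$ has rank $q$,
\begin{equation}\label{eq:traces}
\tr GP=n\kappa+O(1),\qquad \tr(GP)^2=n\tau+O(1),\qquad\|GP\|_F^2=n\tau+O(1).
\end{equation}
In particular, $n^{-1}\E\|\tilde b\|^2=\sigma^2+O(1/n)$ and
\begin{equation}\label{eq:row2}
(Jt)_2=\gamma\tau t_\theta/\sigma-t_\kappa+O(\|t\|/n).
\end{equation}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:univ}}

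\subsubsection{Main idea and key steps}

Replacing one entry of $W$ by a Gaussian costs $O(n^{-2})$ when three moments match. There are of order $n^2$ entries, so this bound just fails at the scale of the fluctuations. The gain comes from a deterministic fact: the responses of the minimizer to the different entries, and their higher derivatives, cannot all align with one direction. We must also compute the fluctuations at the Gaussian end of the replacement.

\begin{Proposition}[Gaussian weak factors]\label{prop}
If $e_{q+1},\dots,e_p$ are Gaussian, the conclusion of Theorem~\ref{th:main} holds. Moreover $F_n(P\hat w)-\E F_n(\tilde b)=o_P(1)$ for all real functions $F_n$ with Lipschitz constant $o(1)$.
\end{Proposition}

The proof of this proposition does not use \eqref{eq:deloc}. Of the smoothness assumptions, it uses only that $\ell'$ is Lipschitz and that $\varphi$ is measurable with at most linear growth.

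\medskip\noindent\textbf{Key steps:}
\begin{enumerate}
\item Proving Lemma~\ref{lem:sys}.
\item Bounding the law of the minimizer from below by a Kac--Rice integral, for Gaussian $W$.
\item Finding the limit of this integral.
\item Showing that the limit is a Gaussian law of mass one, which proves Proposition~\ref{prop}.
\item Replacing the weak factors, which proves Theorem~\ref{th:univ}.
\item Deducing Theorem~\ref{th:main}.
\end{enumerate}

\subsubsection{Detailed proof}

\paragraph{Step 1: the deterministic system.}
Let $K_\ell$ be the Lipschitz constant of $\ell'$. We have $c=-\ell'(R,y)$, $0\le H\le\min(K_\ell,1/\kappa)$ and $\E[gc]=-\sigma\E H$. For $\theta\in[0,K_\ell]$, the numbers $\kappa$, $\tau$ and $\kappa-\theta\tau=n^{-1}\tr A(A+\theta I)^{-2}$ are $\Theta(1)$.

Consider the continuous map
\[
(\psi,\sigma,\theta)\mapsto\big(GL\,\E[c\zeta],\ (\|P\psi\|^2+\tau\E c^2)^{1/2},\ -\E[gc]/\sigma\big),
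\]
followed by the projection onto $\{\|\psi\|\le K\}\times[\sigma_0,K]\times[0,K_\ell]$, where $0<\sigma_0\le1$. By Brouwer's theorem it has a fixed point in that set. There $\theta=\E H$, $\psi=aGL\eta$ for some $a\in(0,1]$, and $\sigma^2\le\sigma_0^2+\|P\psi\|^2+\gamma^2\tau$. Since $\ell$ is convex and nonnegative,
\[
\E\ell(0,y)\ge\E[cR]=\psi^\T L\eta-\theta\sigma^2+\kappa\gamma^2\ge\psi^\T A\psi+(\kappa-\theta\tau)\gamma^2-K_\ell\sigma_0^2 .
\]
So $\|\psi\|$ and $\gamma$ are bounded independently of $K$, and the upper truncations are inactive for large $K$.

Next, $\|\psi\|\le C\gamma$, $\sigma\le\sigma_0+C\gamma$ and $|h_\kappa(0,y)|\ge|\ell'(0,y)|/(1+\kappa K_\ell)$. As $h_\kappa$ is Lipschitz, $\gamma\ge1/C-C(\sigma_0+\gamma)$. For small $\sigma_0$ this bounds $\gamma$ from below, and the lower truncation is inactive too. Hence \eqref{eq:sys} has a solution. The same estimates with $\sigma_0=0$ apply to every solution. Also $\chi\ge1-\tau\theta/\kappa=\Theta(1)$.

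Suppose now that $\|t\|=1$ and $Jt\to0$ along a subsequence. Using $G=GAG+\theta GPG$, we get
\begin{align*}
t^\T Jt={}&n^{-1}\E[\Delta'^\T GAG\Delta']+\theta\big(n^{-1}\E\|PG\Delta'\|^2-t_\sigma^2\big)\\
&+\E[(H-\kappa H^2)\Delta^2]+\kappa\big(\E[H^2\Delta^2]-t_\gamma^2\big).
\end{align*}
By Cauchy--Schwarz in rows 1 and 4, each of the four terms is at least $-o(1)$. So each tends to zero.

The first term gives $n^{-1}\E\|\Delta'\|^2\to0$. Rows 1 to 3 then show that $t_\sigma$, $t_\kappa+\kappa t_\gamma$ and $t_m$ tend to zero. The last term and row 4 give $\E(H\Delta+t_\gamma c/\gamma)^2\to0$. Row 5 then yields $t_\theta=-\sigma\theta t_\gamma/\gamma+o(1)$, and \eqref{eq:row2} yields $t_\kappa=-\theta\tau t_\gamma+o(1)$. Therefore $(\kappa-\theta\tau)t_\gamma\to0$, so $t_\gamma,t_\theta,t_\kappa\to0$. Row 6 finally gives $t_\eta\to0$. This contradicts $\|t\|=1$ and proves Lemma~\ref{lem:sys}.

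\paragraph{Step 2: a lower bound on the law of the minimizer.}
In Steps 2 to 4 the weak noises are Gaussian. Condition on $Z$. For $(a,\br)\in\RR^d\times\RR^n$, define
\begin{gather*}
c_i=h_\kappa(r_i,y_i),\quad \bH=-\diag(\partial_rh_\kappa(r_i,y_i)),\quad\bR=\br+\kappa\bc,\quad\hat\eta=Z^\T\bc/n,\quad\hat\gamma=\|\bc\|/\sqrt n,\\
w=G(\sqrt nL\hat\eta+a),\quad b=Pw,\quad\hat m=L^\T w/\sqrt n,\quad\hat\sigma=\|b\|/\sqrt n,
\end{gather*}
and
\[
\Psi(a,\br)=(Aw-X^\T\bc,\ \bR-Xw)=(a-\theta b-W^\T\bc,\ \bR-Z\hat m-Wb)\in\RR^{d+n}.
\]
The equation $\Psi=(\xi_1,\xi_2)$ is the optimality condition of a strongly convex problem, namely ERM with a linear term $-\xi_1^\T w$ and scores shifted by $\xi_2$. Thus $\Psi$ is a Lipschitz bijection with continuous inverse, and its zero $(\hat a,\hat\br)$ corresponds to $\hat w$.

Now let $a$ range over all of $\RR^p$ for a moment. The first $q$ coordinates of $Aw-X^\T\bc$ are then those of $a$, and $(a,\br)\mapsto(w,\br)$ has Jacobian $\det G$. Hence, almost everywhere,
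\begin{equation}\label{eq:jac}
\det D\Psi=\det G\,\det\begin{pmatrix}A&X^\T\bH\\-X&I-\kappa\bH\end{pmatrix}.
\end{equation}

Let $\mathsf p_v$ be the centered Gaussian density with covariance $vI$, in the relevant dimension. For bounded continuous $f\ge0$, the change of variables formula gives
\[
\E f(\hat a,\hat\br)=\lim_{\varepsilon\to0}\int f(a,\br)\,\E\big[|\det D\Psi|\,\mathsf p_\varepsilon(\Psi)\big]\,da\,d\br .
\]
Fix a point with $b,\bc\ne0$. There $\Psi$ is a nondegenerate Gaussian vector in the hyperplane
\[
b^\T\xi_1-\bc^\T\xi_2=\cC_n,\qquad \cC_n:=b^\T(a-\theta b)-\bc^\T(\bR-Z\hat m)=w^\T Aw-\bc^\T\bR .
\]
Put $\bar b=b/\|b\|$, $\bar c=\bc/\|\bc\|$, $P_b=P-\bar b\bar b^\T$ and $P_c=I-\bar c\bar c^\T$. The vectors $Wb$ and $P_bW^\T\bc$ are independent, with covariances $\hat\sigma^2I$ and $\hat\gamma^2P_b$.

Factor $\mathsf p_\varepsilon(\Psi)$ into its parts normal and tangent to the hyperplane. For fixed $\br$, the expectation of the tangent part times $|\det D\Psi|$ converges locally uniformly in $a$. The normal part is an approximate Dirac mass in $\cC_n$. Integrate along each ray in $a$, and apply Fatou's lemma to the remaining variables. This gives
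\begin{equation}\label{eq:KR}
\E f(\hat a,\hat\br)\ge\int f\ \mathsf p_{\hat\sigma^2}(\bR-Z\hat m)\,\mathsf p_{\hat\gamma^2}(P_ba)\,\|b\|\,|\mathcal J_n|\,\delta(\cC_n)\,da\,d\br,
\end{equation}
where $\mathcal J_n=\E[\det D\Psi\mid\Psi=0]$ and the second density has dimension $d-1$. The Dirac mass means that on each ray we sum over the simple zeros of $\cC_n$, dividing by the absolute radial derivative. The factor $\|b\|$ is the product of $\|(b,\bc)\|$, from the normal part, and $\|b\|/\|(b,\bc)\|$, from using $(P_b\xi_1,\xi_2)$ as coordinates on the hyperplane.

Let $Y_n=(b^\T a-n\kappa\hat\gamma^2)/(\hat\gamma\sqrt n)$. Use $\bR=\br+\kappa\bc$ and $\|P_ba\|^2=\|a\|^2-(b^\T a)^2/\|b\|^2$, and expand the squares on $\{\cC_n=0\}$. The measure in \eqref{eq:KR} becomes
\begin{equation}\label{eq:dens}
\mathsf p_{\hat\sigma^2}(\br-Z\hat m)\,\mathsf p_{\hat\gamma^2}(a)\,\sqrt{2\pi}\,\hat\gamma\hat\sigma\,
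e^{Y_n^2/(2\hat\sigma^2)}\,e^{n\kappa\theta}|\mathcal J_n|\ \delta(\cC_n/\sqrt n)\,da\,d\br .
\end{equation}

\paragraph{Step 3: the limit of the integral.}
We average \eqref{eq:dens} over $Z$ and evaluate it on a reference sample. Draw independent copies $(\zeta_i,g_i)$ of $(\zeta,g)$ and an independent $u\sim\mathcal N(0,P)$. Set
\[
r_i=m^\T\zeta_i+\sigma g_i,\qquad a=\hat\gamma\varrho u,
\]
where $\varrho=1+O_P(n^{-1/2})$ is chosen below. Define
\[
\GG_n(\phi)=n^{-1/2}\textstyle\sum_i(\phi(\zeta_i,g_i)-\E\phi),\qquad \YY_n(F)=F(\varrho u)-\E F(u).
\]
Here $\phi$ ranges over the span of $1,\varphi(R,y),c^2,cg,c\zeta,H,g^2,g\zeta$. The polynomial $F$ ranges over the span of $\|\tilde b\|^2/\sqrt n$, $u^\T\tilde b/\sqrt n$, $\|u\|^2/\sqrt n$, $L^\T\tilde w$ and $\nu^\T V^{-\T}\tilde w$.

It suffices to work along a subsequence on which the finitely many bounded parameters, moments and traces that occur all converge. We keep the same symbols for their limits. For $\varrho=1$, the vector $(\GG_n,\YY_n)$ converges to a centered Gaussian vector $\Omega=(\GG,\YY)$ with independent blocks. For $\GG_n$ this is Lindeberg's CLT, as the squares of the functions are uniformly integrable. For $\YY_n$, the cumulants of order at least three tend to zero.

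\emph{Linear expansions.}
By \eqref{eq:sys}, \eqref{eq:traces} and the law of large numbers, $\sqrt n(\hat\gamma-\gamma,\hat\eta-\eta,\hat\sigma-\sigma,\hat m-m)$ equals, up to $o_P(1)$, the following linear function of $(\GG_n,\YY_n)$:
\begin{equation}\label{eq:lin}
\begin{aligned}
t_\gamma&=\GG(c^2)/(2\gamma),&t_\sigma&=\YY(\|\tilde b\|^2/\sqrt n)/(2\sigma)+\langle\tilde b,\Delta_0'\rangle/\sigma,\\
t_\eta&=\GG(c\zeta),&t_m&=\YY(L^\T\tilde w)+\langle\sqrt nL,\Delta'_0\rangle,
\end{aligned}
\end{equation}
where $\Delta_0'=t_\gamma u+\sqrt nLt_\eta$. In the same sense, $Y_n$, $\cC_n/\sqrt n$ and $T_n$ are given by
\begin{equation}\label{eq:CT}
\begin{gathered}
Y=\YY(u^\T\tilde b/\sqrt n),\qquad \cC=\gamma Y-\sigma\GG(cg)+\eta^\T t_m-2\theta\sigma t_\sigma,\\
T=\YY(\nu^\T V^{-\T}\tilde w)+\langle\sqrt nV^{-1}\nu,\Delta_0'\rangle+\alpha t_\sigma+\GG(\varphi).
\end{gathered}
\end{equation}
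With $\Delta_0=t_\sigma g+t_m^\T\zeta$, a second-order Taylor expansion gives
\begin{equation}\label{eq:lan}
\log\frac{\mathsf p_{\hat\sigma^2}(\br-Z\hat m)}{\mathsf p_{\sigma^2}(\br-Zm)}=\GG_n(\cD\Delta_0)-\tfrac12\E(\cD\Delta_0)^2+o_P(1).
\end{equation}
In such expectations the coefficients $t$ are held fixed.

The function $\cC_n$ is a convex quadratic in $\varrho$, with second derivative $O_P(n)$. At $\varrho=1$ it is $O_P(\sqrt n)$, and its derivative is
\[
2\gamma^2\tr(PGAG)+o_P(n)=2n\gamma^2(\kappa-\theta\tau)+o_P(n).
\]
With probability tending to one, its larger zero is therefore simple and equals $1+O_P(n^{-1/2})$. We take this zero as $\varrho$ and discard all other contributions to \eqref{eq:KR}.

\emph{The expected determinant.}
Given $\Psi=0$, the matrix $W$ has the law of $M+P_cW'P_b$, where $W'$ is an independent copy of $W$ and
\[
M=\frac{(\br-Z\hat m)b^\T}{\|b\|^2}+\frac{\bc\,a^\T}{\|\bc\|^2}-\frac{Y_n}{\hat\sigma\sqrt n}\,\bar c\,\bar b^\T .
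\]
On the reference sample, $\|M-\bar g\bar b^\T-\bar c\bar u^\T\|=o_P(1)$, with $\bar g=(g_i)_i/\sqrt n$ and $\bar u=u/\sqrt n$. Put $X_0=ZL^\T/\sqrt n+M$ and
\[
\mathcal P(z_1,z_2)=\det G\,\det\begin{pmatrix}A+z_1P_b&X_0^\T\bH\\-X_0&I-\kappa\bH+z_2P_c\bH\end{pmatrix}.
\]
Let $\varpi$ be a standard complex Gaussian variable, and take $z_1=\varpi/\sqrt{n\tau}$ and $z_2=\bar\varpi\sqrt{\tau/n}$. Then $\E z_1^jz_2^k=1_{j=k}\,j!\,n^{-j}$. We claim that
\begin{equation}\label{eq:det}
\mathcal J_n=\E_\varpi\mathcal P(z_1,z_2)=e^{-n\kappa\theta}\,\E_\varpi\big[\mathcal P(\theta+z_1,\kappa+z_2)\,e^{-n(\kappa z_1+\theta z_2)}\big].
\end{equation}

The matrices in \eqref{eq:jac} and in $\mathcal P$ are both one fixed matrix plus $\diag(P_b,P_c)\,B\,\diag(P_b,P_c\bH)$. Here
\[
B=\begin{pmatrix}0&W'^\T\\-W'&0\end{pmatrix}\quad\text{and}\quad B=\diag(z_1I_d,z_2I_n),
\]
respectively. By Cauchy--Binet, the determinant is a fixed linear combination of minors of $B$. In both cases a minor has mean zero unless it is principal with the same number $j$ of indices in each block, and then its mean is $j!\,n^{-j}$. This proves the first equality. The second holds with $e^{a_1z_1+a_2z_2}$ in place of $\mathcal P$, because both sides equal $e^{a_1a_2/n}$. Differentiating in $a_1,a_2$ extends it to polynomials.

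Write $\mathcal P(\theta+z_1,\kappa+z_2)=\det(I+B_0+B_1)$ with $B_0=\diag(z_1GP,z_2\bH)$. The matrix $B_1$ has bounded rank and norm $O_P(1+|z_1|+|z_2|)$. By \eqref{eq:traces},
\begin{gather*}
\tr B_0-n(\kappa z_1+\theta z_2)=\sqrt\tau\,\GG_n(H)\bar\varpi+O(|\varpi|/\sqrt n),\\
\tr B_0^2=\varpi^2+(1-\chi)\bar\varpi^2+o_P(1)|\varpi|^2,\qquad
\|B_0\|_F^2=(2-\chi+o_P(1))|\varpi|^2 .
\end{gather*}
Every complex matrix satisfies $|\det(I+B)e^{-\tr B}|\le e^{\|B\|_F^2/2}$, by Schur's inequality and $|1+z|^2\le e^{2\Re z+|z|^2}$. So the last integrand in \eqref{eq:det} is bounded by
\[
\exp\big((1-\chi/2+o_P(1))|\varpi|^2+O_P(1)(1+|\varpi|)\big).
\]
Since $\chi>0$, dominated convergence applies against the weight $e^{-|\varpi|^2}$. For fixed $\varpi$ we have $\|B_0\|\to0$, whence $\det(I+B_0+B_1)=\det(I+B_0)(\mathcal P(\theta,\kappa)+o_P(1))$. A Gaussian integration gives, for real $x$,
\[
\E\exp\big(-\tfrac12\varpi^2-\tfrac12(1-\chi)\bar\varpi^2+x\bar\varpi\big)=\chi^{-1/2}e^{-x^2/(2\chi)} .
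\]

It remains to find $\mathcal P(\theta,\kappa)$. In dimension $q+3$, let $S$ exchange the first two coordinates and let $E_j$ be the projection on coordinate $j$. Put
\[
\mathcal U=\diag\big([\bar b,\bar u,L],[\bar c,\bar g,Z/\sqrt n]\big),\quad
\mathcal K=\begin{pmatrix}-\theta E_1&S\\-S&-\kappa E_1\end{pmatrix},\quad
\mathcal K^{-1}=\begin{pmatrix}-\kappa E_2&-S\\S&-\theta E_2\end{pmatrix}.
\]
Then $\mathcal P(\theta,\kappa)=\det(I+\diag(G,I)\,\mathcal U\mathcal K\mathcal U^\T\diag(I,\bH))+o_P(1)$. Moreover $|\det\mathcal K|=1$, and the law of large numbers gives $\mathcal K^{-1}+\mathcal U^\T\diag(G,\bH)\mathcal U=J+o_P(1)$. Sylvester's identity therefore yields $|\mathcal P(\theta,\kappa)|=|\det J|+o_P(1)$. Altogether,
\begin{equation}\label{eq:detlim}
e^{n\kappa\theta}|\mathcal J_n|=|\det J|\,\chi^{-1/2}e^{-\tau\GG_n(H)^2/(2\chi)}+o_P(1).
\end{equation}

\emph{The radial variable.}
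In polar coordinates, $\mathsf p_{\hat\gamma^2}(a)\,da$ is the law of the direction of $u$ times the chi density of $\|a\|/\hat\gamma$. In the variable $Y_0=\YY_n(\|u\|^2/\sqrt n)$, this density converges locally uniformly to the limiting Gaussian density of $Y_0$, by Stirling's formula. Gaussian integration by parts gives $\E[u^\T\nabla F]=\cov(F,\|u\|^2)$. So, up to $o_P(1)$, changing $\varrho$ moves $\YY_n$ along its regression on $Y_0$ and leaves the residual unchanged. In the limit, the radial integral against the Dirac mass is thus the integral over $Y_0$ against $\delta(\cC)$.

Combining \eqref{eq:dens}, \eqref{eq:lan}, \eqref{eq:detlim} and Fatou's lemma, we obtain $\liminf\E f(T_n)\ge\mu(f)$ for all bounded continuous $f\ge0$, where
\begin{equation}\label{eq:mu}
\mu(f)=\frac{\sqrt{2\pi}\,\gamma\sigma|\det J|}{\sqrt\chi}\,
\E\Big[f(T)\,e^{\GG(\cD\Delta_0)-\frac12\E(\cD\Delta_0)^2}\,e^{\frac{Y^2}{2\sigma^2}-\frac{\tau\GG(H)^2}{2\chi}}\,\delta(\cC)\Big].
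\end{equation}
Here we used that \eqref{eq:KR} is an inequality between Borel measures, so that it applies to measurable statistics.

\paragraph{Step 4: the limit is a Gaussian probability law.}
Make $t_\gamma,t_\eta,t_\sigma,t_m$ integration variables in \eqref{eq:mu} by inserting Dirac masses for the relations \eqref{eq:lin}. These relations are triangular, with Jacobian one. All Dirac masses are now in linear forms of finitely many variables. The computation below is justified by mollifying them, against a compactly supported test function of $\Omega$.

For $t\in\RR^{2q+6}$, let $\Omega\oplus t$ be the translate of $\Omega$ given by
\[
\GG(\phi)\mapsto\GG(\phi)+\E[\phi\,\cD\Delta],\qquad
\YY(F)\mapsto\YY(F)+t_\theta\cov(\YY(F),Y)/(\sigma\gamma).
\]
Gaussian integration by parts gives, for $\phi$ locally Lipschitz in $g$,
\begin{equation}\label{eq:ibp}
\begin{gathered}
\sigma\E[\phi\,\cD\Delta]=\E[\Delta\,\partial_g\phi],\qquad
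\sigma^2\E[\cD c\,\cD\Delta]=\E[c\Delta+\partial_gc\,\partial_g\Delta],\\
\cov(\YY(F),Y)=n^{-1/2}\E[\tilde b^\T\nabla F].
\end{gathered}
\end{equation}

The first exponential in \eqref{eq:mu} is the density of the translation associated with $\Delta_0$. Absorb it by writing $\Omega$ as that translate of a copy $\Omega'=(\GG',\YY)$. Put $U=\GG'(gc+\sigma H)=\sigma\GG'(\cD c)$. The variables $U$ and $Y$ are independent, with variances
\[
v_U=\gamma^2+\sigma^2\E H^2,\qquad v_Y=\sigma^2+\gamma^2\tau .
\]
Let $\Omega^\circ$ be the residual of $\Omega'$ after regression on $(U,Y)$. It is independent of $(U,Y)$, and
\[
\Omega=\Omega^\circ\oplus t\qquad\text{with}\qquad t_\kappa=\sigma\gamma U/v_U,\quad t_\theta=\sigma\gamma Y/v_Y .
\]

By \eqref{eq:ibp}, $\sigma^2\E[\cD c\,\cD\Delta_0]=\eta^\T t_m-2\theta\sigma t_\sigma$. So $\GG(H)=(\sigma U-\gamma Y)/\sigma^2$ on $\{\cC=0\}$. Using $v_Y-\tau v_U=\sigma^2\chi$, one checks that
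\[
\frac{U^2}{v_U}+\frac{Y^2}{v_Y}-\frac{Y^2}{\sigma^2}+\frac{\tau(\sigma U-\gamma Y)^2}{\sigma^4\chi}=\frac{D^2}{v_D},
\qquad D=t_\kappa-\frac{\gamma\tau}\sigma t_\theta,\quad v_D=\frac{\sigma^4\gamma^2\chi}{v_Uv_Y}.
\]
Consequently the constant in \eqref{eq:mu}, its second exponential and the law of $(U,Y)$ combine to
\[
\sigma|\det J|\,\mathsf p_{v_D}(D)\,dt_\kappa\,dt_\theta .
\]

Let $N(\Omega)$ be obtained by applying $\YY$ to the first three rows of $N$ and $\GG$ to the last three. Put $\cR=Jt-N(\Omega^\circ)$. By \eqref{eq:ibp}, the relations \eqref{eq:lin} at $\Omega^\circ\oplus t$ read $\cR_1=\cR_3=\cR_4=\cR_6=0$. Further, $\sigma\E[cg\,\cD\Delta]=\gamma t_\kappa-\sigma\theta t_\sigma+\eta^\T t_m-\sigma\E[Hg\Delta]$. With \eqref{eq:row2} and \eqref{eq:CT}, this gives
\[
\cC=\gamma\cR_2+\sigma\cR_5,\qquad D=-(Jt)_2,\qquad T=T_0(\Omega^\circ)+\cL(t),
\]
where $T_0(\Omega)=\YY(\nu^\T V^{-\T}\tilde w)+\GG(\varphi)$. The affine map $t\mapsto(\cR_1,D,\cR_3,\cR_4,\cC,\cR_6)$ has Jacobian $\sigma|\det J|$, which cancels the constant above.

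Hence $\mu$ has mass one. It is the law of $T_0(\Omega^\circ)+\cL(t)$, where $D\sim\mathcal N(0,v_D)$ is independent of $\Omega^\circ$ and $t$ is determined by $D$ and $\cR_1=\cR_3=\cR_4=\cC=\cR_6=0$. This variable is linear in $(\Omega^\circ,D)$, so it is centered Gaussian. The coefficient of $D$ is $-\cL(J^{-1}n_0)/\sigma$.

To find its variance, take $\Omega'$ with its unweighted law, and write $\Omega'=\Omega^\circ\oplus t^\circ$ for the regression above. The vector $t=t^\circ+J^{-1}N(\Omega')$ satisfies the five constraints. It gives
\[
T=T_0(\Omega')+\cL(J^{-1}N(\Omega')),\qquad D=\sigma\gamma U/v_U+\sigma^2Y/v_Y .
\]
This $D$ is again independent of $\Omega^\circ$, but its variance is $v_D+\sigma^2$. Removing the excess $\cL(J^{-1}n_0)^2$ from the variance of this $T$ gives \eqref{eq:var}.

Apply $\liminf\E f(T_n)\ge\mu(f)$ to $f$ and to $\sup f-f$. Since $\mu$ is a probability law, $T_n$ converges to $\mu$.

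Finally, $\|b-\tilde b\|=O_P(1)$ on the reference sample. There $F_n(b)-\E F_n(\tilde b)=o_P(1)$ by Gaussian concentration. So the lower bound keeps its mass $1-o(1)$ when restricted to $|F_n(b)-\E F_n(\tilde b)|\le\varepsilon$. This proves Proposition~\ref{prop}.

\paragraph{Step 5: replacing the weak factors.}
As $V$ and $V^{-1}$ are bounded, we may take $f\in\mathcal F$ to be a function of the solution $(w,\bR)$ of \eqref{eq:kkt}.

\emph{Cutoff.}
Let $S_n=n^{-1}\sum_{k>q}w_k^6$. The function $S_n^{1/6}$ is $n^{-1/6}$-Lipschitz in $Pw$. By Proposition~\ref{prop} and \eqref{eq:deloc}, there is a constant $K_1$ such that $\Pr(S_n\le K_1)\to1$ in the Gaussian model. Choose a smooth $f_0\colon\RR\to[0,1]$, equal to $1$ on $[0,K_1]$ and to $0$ on $[2K_1,\infty)$. Set
\[
\Pi(W)=f(w,\bR)\,f_0(S_n)\,1\{\|Z\|\le2\sqrt n\}.
\]
The indicator does not depend on $W$, and equals one with probability tending to one. On $\{S_n\le2K_1\}$ we have $\|D^jS_n\|_F\le Cn^{-1}\sum_{k>q}|w_k|^{6-j}\le C$. So $\Pi=F(w,\bR)$ with $\|D^jF\|_F\le C$ for $j\le5$.

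It suffices to show that $\E\Pi$ differs by $o(1)$ between the two models, uniformly in $f$. Indeed, the case $f=1$ then gives $\E f_0(S_n)\to1$ in the original model, so the cutoff can be removed. It also gives
\begin{equation}\label{eq:S}
\Pr(S_n\le2K_1)\to1 .
\end{equation}

\emph{Truncation and interpolation.}
By uniform integrability, choose $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-1/4}$ and
\[
\max_k\E[e_k^4;|e_k|>\varepsilon_n\sqrt n]=o(\varepsilon_n^4).
\]
In both models, set to zero the entries of $W$ that exceed $\varepsilon_n$ in absolute value. With probability tending to one this changes nothing. The first three moments of the truncated entries agree between the two models up to $o(n^{-2})$, and their fourth moments are $O(n^{-2})$.

For $\iota\in[0,1]$, draw each entry independently from the truncated original law with probability $\iota$, and from the truncated Gaussian law otherwise. Let $M^j_{ik}$ be the supremum of $|\partial^j\Pi/\partial W_{ik}^j|$ as this entry ranges over $[-\varepsilon_n,\varepsilon_n]$. The derivative of $\E\Pi$ in $\iota$ is the sum over entries of the effect of switching the law of that entry. Taylor's formula therefore gives
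\[
\Big|\frac d{d\iota}\E\Pi\Big|\le C\sum_{j=1}^4\frac1{n^2}\sum_{i\le n,\,k>q}\E M_{ik}^j .
\]
We show that the right-hand side tends to zero, uniformly in $\iota$.

\emph{Two probabilistic inputs.}
The first is a consequence of \cite[Theorem~5.9]{BS}. Consider an $n\times d$ matrix, with $d/n$ convergent, whose entries are independent, centered and uniformly $o(\sqrt n)$, with variances tending uniformly to one and bounded third absolute moments. Then, for some constant $K$, its norm exceeds $K\sqrt n$ with probability $O(n^{-j})$ for every $j$. We apply this to $\sqrt n(W-\E W)$, along any sequence of values of $\iota$. The recursion \eqref{eq:rec} below bounds $M^j_{ik}$ by a fixed power of $n$. We may therefore restrict to the event $\|X\|\le C$.

The second is that the $c_i^4$ are uniformly integrable. Let $w_{-i}$ be the minimizer without sample $i$, and let $R_i^-=(Xw_{-i})_i$. Convexity of the objective without sample $i$ gives $c_i(R_i-R_i^-)\ge0$. As $-\ell'$ is nonincreasing, it follows that
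\[
|c_i|\le|\ell'(R_i^-,y_i)|\le C(1+|R_i^-|).
\]
Given $w_{-i}$, the variable $R_i^-$ is a linear form in $\zeta_i$ and in the weak noises of sample $i$, with coefficients of bounded norm. The means of the truncated noises contribute $o(1)$. Split each centered noise into a bounded centered part and a centered part of small $L^4$ norm. By the Marcinkiewicz--Zygmund inequality, the first sum is bounded in $L^8$ and the second is small in $L^4$. This proves the claim.

\emph{Derivatives of the minimizer.}
Denote the $j$th derivative in $W_{ik}$ by a superscript $(j)$, and the coordinate vectors by $\mathbf 1_i$ and $\mathbf 1_k$. Let $\Lambda=\diag(\ell''(R_l,y_l))$. Differentiating \eqref{eq:kkt} gives, for $1\le j\le5$,
\begin{equation}\label{eq:rec}
\begin{aligned}
(A+X^\T\Lambda X)\,w^{(j)}&=j\,c_i^{(j-1)}\mathbf 1_k-j\,w_k^{(j-1)}X^\T\Lambda\mathbf 1_i+X^\T\pi_j,\\
\bR^{(j)}&=Xw^{(j)}+j\,w_k^{(j-1)}\mathbf 1_i,\qquad \bc^{(j)}=-\Lambda\bR^{(j)}+\pi_j .
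\end{aligned}
\end{equation}
Here $\pi_1=0$. For $j\ge2$, $\pi_j$ is a fixed linear combination of entrywise products $\ell^{(l+1)}(\bR)\circ\bR^{(j_1)}\circ\dots\circ\bR^{(j_l)}$, with $l\ge2$ and positive integers $j_1+\dots+j_l=j$.

Put $\rho_{ik}=1+|c_i|+|w_k|$. By induction, the three vectors $w^{(j)},\bR^{(j)},\bc^{(j)}$ have norm at most $C\rho_{ik}^j$. By Gr\"onwall's lemma, $\rho_{ik}$ changes by at most a factor $2$ as $W_{ik}$ ranges over $[-\varepsilon_n,\varepsilon_n]$, for large $n$. Hence, for $j\le4$,
\begin{equation}\label{eq:M}
M_{ik}^j\le C\rho_{ik}^4,\qquad M_{ik}^j\le|\Pi^{(j)}|+C\varepsilon_n\rho_{ik}^5 ,
\end{equation}
where the right-hand sides are evaluated at the same matrix $W$ for all $(i,k)$. Fix a large level $K_2$.

\emph{Entries with $\rho_{ik}>K_2$.}
Those with $|c_i|\ge|w_k|$ contribute to $n^{-2}\sum\E M^j_{ik}$ at most
\[
C\,\E\big[(1+2|c_1|)^4;\ 1+2|c_1|>K_2\big].
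\]
For the others, $w$ moves by at most $C\varepsilon_n(1+|w_k|)\le C\varepsilon_n(1+(nS_n)^{1/6})$ as the entry varies. So, for large $n$, the cutoff forces $M^j_{ik}=0$ unless $S_n\le3K_1$. These entries then contribute at most $CK_1/K_2^2$. Both bounds tend to zero as $K_2\to\infty$, uniformly in $n$ and $\iota$.

\emph{Entries with $\rho_{ik}\le K_2$.}
Call a family of vectors $(z^{ik})$, indexed by these entries, \emph{diffuse} if
\[
\max_{i,k}\|z^{ik}\|\le C,\qquad\sum_{i,k}(\xi^\T z^{ik})^2\le Cn\|\xi\|^2\quad\text{for all }\xi,
\]
where $C$ may now depend on $K_2$. The families $(\mathbf 1_i)$ and $(\mathbf 1_k)$ are diffuse. The property is preserved by sums, by bounded scalar factors depending on $(i,k)$, and by bounded matrices not depending on $(i,k)$. It is also preserved by entrywise multiplication with any family $(z'^{ik})$ of bounded norm, because
\[
\sum_{i,k}\big(\xi^\T(z^{ik}\circ z'^{ik})\big)^2\le C\sum_l\xi_l^2\sum_{i,k}(z_l^{ik})^2\le Cn\|\xi\|^2 .
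\]
Induction in \eqref{eq:rec} now shows that each family $(w^{(j)},\bR^{(j)})$ is diffuse.

By the chain rule, $\Pi^{(j)}$ is a fixed linear combination of terms $D^lF[z_1^{ik},\dots,z_l^{ik}]$ with diffuse arguments. The tensor $D^lF$ does not depend on $(i,k)$. Therefore
\[
\sum_{i,k}\big|D^lF[z_1^{ik},\dots,z_l^{ik}]\big|^2\le C\sum_{i,k}\big\|D^lF[z_1^{ik},\cdot\,]\big\|_F^2\le Cn\|D^lF\|_F^2\le Cn .
\]
By Cauchy--Schwarz and \eqref{eq:M}, these entries contribute at most $C(n^{-1/2}+\varepsilon_n)$. Letting $n\to\infty$ and then $K_2\to\infty$ proves Theorem~\ref{th:univ}.\qed

\paragraph{Step 6: conclusion.}
We have $\hat\sigma=(\|Pw\|^2/n)^{1/2}$. Replace the square root by a smooth compactly supported function that agrees with it on a fixed neighborhood of the values of $\sigma^2$. On the support of this function, the first two derivatives of $w\mapsto\|Pw\|^2/n$ have Frobenius norm $O(n^{-1/2})$. So the modified $T_n$, as a function of $(w,\bR)$, has derivatives of orders $1$ to $5$ with bounded Frobenius norms.

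Proposition~\ref{prop}, and Theorem~\ref{th:univ} applied to smooth functions of $\hat\sigma^2$, give $\hat\sigma-\sigma=o_P(1)$ in both models. The modification therefore has no effect with probability tending to one. For each real $x$, a fixed multiple of $\cos(xT_n)$ and of $\sin(xT_n)$ belongs to $\mathcal F$. Theorem~\ref{th:univ} thus transfers the characteristic function given by Proposition~\ref{prop}. This proves Theorem~\ref{th:main}.\qed

\subsection{Proofs of Corollaries}

\subsubsection{Proof of Corollary~\ref{cor:err}}

Given $\hat w$, let $F$ be the distribution function of $n^{-1/2}\sum_{k>q}\hat w_ke_k'$, and let $\hat F$ be its characteristic function. We claim that
\begin{equation}\label{eq:kol}
\sup_x|F(x)-\Phi(x/\hat\sigma)|=o_P(n^{-1/2}).
\end{equation}

Let $\phi_k$ be the characteristic function of $e_k$. By Assumption~\ref{as:law}, $|\phi_k(x)-e^{-x^2/2}|\le Cx^4$ for $k>q$. So there is $x_0>0$ such that $|\phi_k(x)|\le e^{-x^2/4}$ for $|x|\le x_0$.

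Fix $K>0$ and a nonzero smooth function $f_1\ge0$ supported in $[x_0/(2K),x_0/K]$. The coordinates $\tilde b_k$, $k>q$, are Gaussian with variances $\Theta(1)$, and at least half of them have bounded means. Thus $n^{-1}\sum_{k>q}\E f_1(\tilde b_k)$ is bounded below. By Proposition~\ref{prop} and Theorem~\ref{th:univ}, with probability tending to one a fixed positive fraction of the $\hat w_k$, $k>q$, lie in this interval.

For $|x|\le K\sqrt n$, compare $\hat F(x)=\prod_{k>q}\phi_k(\hat w_kx/\sqrt n)$ with the Gaussian product by telescoping. In every term, the indices just found supply a factor $e^{-c_Kx^2}$ with $c_K>0$. With \eqref{eq:S}, this gives
\[
|\hat F(x)-e^{-\hat\sigma^2x^2/2}|\le Cx^4e^{-c_Kx^2}\,n^{-2}\sum_{k>q}\hat w_k^4\le\frac Cn\,x^4e^{-c_Kx^2}
\]
with probability tending to one. Esseen's inequality \cite[XVI.3]{Feller} bounds the left-hand side of \eqref{eq:kol} by
\[
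\frac1\pi\int_{|x|\le K\sqrt n}\frac{|\hat F(x)-e^{-\hat\sigma^2x^2/2}|}{|x|}\,dx+\frac C{\hat\sigma K\sqrt n}\le\frac{C_K}n+\frac C{\hat\sigma K\sqrt n}.
\]
As $K$ is arbitrary, \eqref{eq:kol} follows.

Conditioning on $\zeta'$ now gives $\mathrm{Err}=\mathcal E(\hat m,\hat\sigma)+o_P(n^{-1/2})$. The second derivatives of $\mathcal E$ are bounded near $(m,\sigma)$. By Theorem~\ref{th:main}, both $\hat m-m=L^\T V^\T(\hat\beta-\beta_*)$ and $\hat\sigma-\sigma$ are $O_P(n^{-1/2})$. Taylor's formula concludes the proof.\qed

\subsubsection{Proof of Corollary~\ref{cor:square}}

Here $H=\theta=1/(1+\kappa)$ and $c=\theta(y-r)$. So \eqref{eq:sys} and $J$ depend only on two moments of $e_1$. Also
\[
\psi_1=\frac{\theta s_1}{A_{11}+\theta(1+s_1^2)}=\Theta(1).
\]
The last three rows of $N$ are quadratic polynomials in $(e_1,g)$. The coefficient of $e_1^2$ in $N$ is a deterministic vector $n_1$. It equals $\theta^2\psi_1^2/(2\gamma)$ in row 4, $(0,-\theta\psi_1)^\T$ in row 6, and zero elsewhere. Since $e_1$ is symmetric, \eqref{eq:var} gives the stated formula with
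\[
a_n=\big(G_{11}(s_1,1)t_\eta,\ t_\sigma\big)^\T,\qquad t=J^{-1}n_1 .
\]

Suppose that $a_n\to0$ along a subsequence. Since $P\psi=0$, row 3 gives $t_m\to0$. Rows 2 and 5 give $t_\kappa=\gamma\tau t_\theta/\sigma+o(1)$ and $t_\theta=\theta^2\sigma t_\kappa/\gamma$. As $1-\tau\theta^2=\chi=\Theta(1)$, both $t_\kappa$ and $t_\theta$ tend to zero. Hence $\E\Delta^2\to0$, and row 6 gives $(s_1,1)t_\eta=-\theta\psi_1+o(1)$. This contradicts $a_n\to0$.\qed

\end{document}
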